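# Gradient Bandits: The Critical Learning Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regret of the stochastic gradient bandit (SGB), that is, unregularized softmax policy gradient with a constant learning rate $\eta$. Baudry et al. (2025) locate the transition from logarithmic to polynomial regret for two arms. For $K$ arms and gap $\Delta$, they show that $\eta=O(\Delta/K)$ is necessary for logarithmic regret and conjecture that it is sufficient. The best general guarantee (Lattimore, 2026b) requires $\eta$ to shrink with the horizon and gives regret of order $\log^2T$.

We prove the conjecture and determine the threshold instance by instance. Let $R$ be the reward of the unique best arm, $\mu_2$ the second largest mean, and $\lambda^*$ the positive root of $\mathbb E[e^{-\lambda R}]=1-\lambda\mu_2$. If $\eta<\lambda^*/K$, the regret is $\frac{K-1}{K\eta}\log T+O(\log\log T)$. If $\eta>\lambda^*/K$ and the second best arm is unique, it is $T^{1-\lambda^*/(K\eta)+o(1)}$. We also give an explicit finite-time bound. Its additive term can be exponential in $K$, and we show that this is unavoidable.

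## 1 Introduction

Policy gradient is a basic method of reinforcement learning (Williams, 1992), and SGB is its textbook form (Sutton and Barto, 2018). The algorithm keeps one logit per arm, samples from the softmax distribution and takes a stochastic gradient step. It has no confidence bounds, forced exploration or regularizer.

Its expected regret is hard to control because of rare runs in which a suboptimal arm takes an early lead. The best arm is then seldom sampled, and recovery can be very slow. With two arms the state is one-dimensional, and Baudry et al. (2025) show that the regret changes from logarithmic to polynomial at $\eta\approx\Delta$. With three or more arms, even the expected update can reduce the probability of the best arm. It has remained open which constant learning rates give logarithmic regret in this case.

We answer this question with three results.

1. For $\eta\le\Delta/(12K)$, the regret is at most $\log(1+T)/\eta$ plus an explicit constant. This constant is polynomial in the problem parameters when $\eta$ is about $\Delta^2/K$, and it can be exponential in $K$ when $\eta$ is of order $\Delta/K$.
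2. On every instance with a unique best arm, the regret is $(1+o(1))\frac{K-1}{K\eta}\log T$ for all $\eta<\lambda^*/K$.
3. Above $\lambda^*/K$ the regret is polynomial, provided the second best arm is unique, and we find its exponent. In the worst case over instances with gap $\Delta$, the threshold is $(2\Delta-\frac43\Delta^2+O(\Delta^3))/K$.

## 2 Problem setting and related work

### 2.1 Stochastic gradient bandits

There are $K\ge2$ arms. Arm $a$ has a reward distribution $\nu_a$ on $[-1,1]$ with mean $\mu_a$, and $\mu_1>\mu_2\ge\dots\ge\mu_K$. We write $\Delta_a=\mu_1-\mu_a$, $\Delta=\Delta_2$ and $\kappa=\Delta_K/\Delta$.

> **Algorithm 1: SGB**
>
> **Input:** learning rate $\eta>0$. Set $\theta_{1,a}=0$ for all $a$.
>
> **For** $t=1,2,\dots$:
> 1. Let $\pi_{t,a}=e^{\theta_{t,a}}/Z_t$, where $Z_t=\sum_be^{\theta_{t,b}}$.
> 2. Play $A_t\sim\pi_t$ and observe $R_t\sim\nu_{A_t}$.
> 3. Set $\theta_{t+1,a}=\theta_{t,a}+\eta\xi_{t,a}$, where $\xi_{t,a}=R_t(\mathbb I(A_t=a)-\pi_{t,a})$.

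Let $p_t=\pi_{t,1}$ and $g_t=\sum_a\pi_{t,a}\Delta_a$. The regret is $\mathrm{Reg}_T=\mathbb E\sum_{t=1}^Tg_t$. In one-step calculations we drop $t$, mark the next round by a prime, and write $\mathbb E_t$ for the expectation given the past. We use $e^x\le1+x+x^2$ for $|x|\le1$ without comment.

The definitions give
$$
\Delta(1-p)\le g\le2(1-p),\qquad|\xi_a|\le1,\qquad\sum_a\xi_a=\sum_a\theta_a=0. \tag{1}
$$
In particular, every probability and every ratio of two probabilities changes by a factor of at most $e^{2\eta}$ per round. Since $\langle c,\xi\rangle=R\,(c_A-\langle\pi,c\rangle)$ for any vector $c$, we also have
$$
\mathbb E_t\xi_a=\pi_a(g-\Delta_a),\qquad\mathbb E_t|\xi_a|\le2\pi_a(1-\pi_a),\qquad\mathbb E_t\langle c,\xi\rangle^2\le\operatorname{Var}_{A\sim\pi}(c_A). \tag{2}
$$
The identity $\mathbb E_t\xi_1=pg$ gives the split into a logit term and a failure term used by Baudry et al. (2025):
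$$
\mathrm{Reg}_T=\frac{\mathbb E\,\theta_{T+1,1}}{\eta}+F_T,\qquad F_T=\mathbb E\sum_{t=1}^T(1-p_t)g_t. \tag{3}
$$
The main difficulty is to bound $F_T$.

### 2.2 Known guarantees

Mei et al. (2020) and Walton (2020) analyze the dynamics with exact gradients. For stochastic gradients, Mei et al. (2023) give an $O(1/t)$ rate for small constant $\eta$. Its constant depends on how small $p_t$ becomes along the trajectory, which Baudry et al. (2025) point out is not controlled. Mei et al. (2024) prove almost sure convergence for every constant $\eta$. Zhang et al. (2021) and Cesani et al. (2026) obtain polynomial rates after adding a log-barrier to the objective.

The closest results are listed in Table 1. In addition, Lattimore (2026a) studies a diffusion approximation of SGB. He gives an instance with logarithmically many arms on which the diffusion has linear regret unless $\eta=O(\Delta^2)$. Section 3 reconciles this with the scale $\Delta/K$: between the two scales the regret is eventually logarithmic, but the transient can be exponentially long in $K$.

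| Reference | Arms | Learning rate | Regret |
|---|---|---|---|
| Baudry et al. (2025) | $2$ | $\eta\lesssim\Delta$ | logarithmic |
| Baudry et al. (2025) | $K$ | $\eta\gtrsim\Delta/K$ | polynomial on some instance |
| Lattimore (2026b) | $K$ | $\eta\lesssim\Delta/(\kappa\log T)$ | $O(K\log K\log T/\eta)$ |
| Theorem 2 | $K$ | $\eta<\lambda^*/K$ | $(1+o(1))\frac{K-1}{K\eta}\log T$ |
| Theorem 3 | $K$ | $\eta>\lambda^*/K$ | $T^{1-\lambda^*/(K\eta)+o(1)}$ |

*Table 1: Regret of SGB.*

## 3 Logarithmic regret with a learning rate of order $\Delta/K$

We start with a bound that has explicit constants and already settles the conjectured order of the learning rate.

**Theorem 1.** *If $\eta\le\Delta/(12K)$, then for all $T$,*
$$
\mathrm{Reg}_T\le\frac1\eta\Big(\log(1+T)+16K\log(7\kappa)+2K(13\kappa)^Ke^{-\Delta/(12\kappa\eta)}\Big).
$$

The last term in the bracket is at most $2K$ when $\eta\le\Delta/(12\kappa K\log(13\kappa))$. Knowledge of the gap can also be traded for an arbitrarily slowly growing factor.

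**Corollary 1.** *If round $t$ uses the learning rate $\eta_t$, for a deterministic positive sequence $\eta_t\downarrow0$, then $\mathrm{Reg}_T\le(\log T+O(1))/\eta_T$. The $O(1)$ term depends on the instance and the sequence.*

Both proofs use only (1) and (2). They therefore remain valid when $R_t$ is replaced by $R_t-b_t$, for a baseline $b_t$ that is determined by the past and satisfies $|R_t-b_t|\le1$. This covers rewards in $[0,1]$ with the average of past rewards as the baseline.

The exponential term is not an artifact. The following proposition, proved in Appendix B, is a discrete-time counterpart of the lower bound of Lattimore (2026a), on the same kind of instance.

**Proposition 1.** *For each $K\ge5$ there are constants $c_K,C_K>0$ with the following property. Let the rewards be deterministic and equal to $(1,1-\Delta,0,\dots,0)$, and let $C_K\Delta^2\le\eta\le\Delta$. Then*
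$$
\mathrm{Reg}_T\ge c_K\,\eta\Delta\,(\eta/\Delta^2)^{K/2-1}\qquad\text{for some }T\le C_K\,\eta^{-1}(\eta/\Delta^2)^{K/2-1}.
$$

For $\eta=\Delta/(12K)$ and $\Delta\to0$, this gives regret $\Omega(\Delta^{3-K/2})$ at a horizon $O(\Delta^{-K/2})$. Hence no bound of the form $\mathrm{poly}(K,1/\Delta)\log T$ holds at that learning rate.

### 3.1 Analysis of the product potential

For a parameter $C\ge1$, define
$$
\Psi=\prod_{a\ne1}\Big(1+\frac{C\pi_a}{p}\Big),\qquad q_a=\frac{C\pi_a}{p+C\pi_a},\qquad Q=\sum_{a\ne1}q_a .
$$
Note that $\Psi\ge1/p$ and $(1-q_a)\pi_a=q_ap/C$. Since $\sum_{a\neq1}\xi_a=-\xi_1$,
$$
\frac{\Psi'}{\Psi}=\prod_{a\ne1}\Big(1-q_a+q_ae^{\eta(\xi_a-\xi_1)}\Big)=e^{-\eta\xi_1}\prod_{a\ne1}\Big((1-q_a)e^{-\eta\xi_a}+q_ae^{-\eta\xi_1}\Big). \tag{4}
$$
Unlike $1/p$, this potential decreases in expectation at every state.

**Lemma 1.** *If $C=6\kappa$ and $\eta\le\Delta/(12K)$, then*
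$$
\mathbb E_t\Psi'\le\Psi\Big(1-\frac{\eta Qpg}4\Big)\le\Psi-\eta(1-p)g.
$$

*Proof.* Let $\mathcal B$ be an auxiliary random set that contains each $a\ne1$ independently with probability $q_a$. Let $X=\sum_{a\in\mathcal B}(\xi_a-\xi_1)$. We have $\eta|X|\le2K\eta\le1$, so (4) gives
$$
\mathbb E_t\Psi'/\Psi=\mathbb E_te^{\eta X}\le1+\eta\,\mathbb E_tX+\eta^2\,\mathbb E_tX^2 .
$$

By (2), $\mathbb E_tX=M-Qpg$ with $M=\sum_{a\ne1}q_a\pi_a(g-\Delta_a)$. We claim that $M\le Qpg/2$. For $p\ge2/3$ this follows from $\pi_a\le p/2$. For $p<2/3$ we have $g\ge\Delta/3$, and the identity $\sum_{a\ne1}\pi_a(g-\Delta_a)=-pg$ gives
$$
M=-pg+\sum_{a\ne1}(1-q_a)\pi_a(\Delta_a-g)\le\frac{\Delta_KQp}{C}=\frac{\Delta Qp}{6}\le\frac{Qpg}2 .
$$

For the second moment, write $X=\langle c,\xi\rangle$ with $c_1=-|\mathcal B|$ and $c_a=\mathbb I(a\in\mathcal B)$ for $a\ne1$. Since $0\le c_a-c_1\le\min\{K,2|\mathcal B|\}$,
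$$
\operatorname{Var}_{A\sim\pi}(c_A)=\sum_{a<b}\pi_a\pi_b(c_a-c_b)^2\le2K|\mathcal B|\,p(1-p)+(1-p)\sum_{a\ne1,\,a\notin\mathcal B}\pi_a .
$$
Averaging over $\mathcal B$ gives $\mathbb E_tX^2\le(2K+1)Qp(1-p)\le3KQpg/\Delta$. The first inequality follows because $3K\eta/\Delta\le1/4$.

Finally, $\Psi q_a\ge C\pi_a/p$, so $\Psi Qp\ge6(1-p)$. This gives the second inequality. ∎

We need two further one-step bounds, which are proved in Appendix A. The first follows an idea of Lattimore (2026a,b): for small $\eta$, the best arm is unlikely to fall noticeably behind.

**Lemma 2.** *If $a\ne1$, $\pi_a\le(1+\frac1{2\kappa})p$ and $0\le s\le\Delta/4$, then*
$$
\mathbb E_te^{s(\xi_a-\xi_1)}\le1-s(\Delta/4-s)\,p(1-p).
$$

**Lemma 3.** *Let $U=p/(1-p)$ and $\bar Z=\sum_{a\ne1}e^{\theta_a}$. Then $\mathbb E_tU'\le U+2(e^{2\eta}-1)$. If $\eta\le\min\{1,\Delta\}$, then also $\mathbb E_t\log\bar Z'\le\log\bar Z+\eta(1-p)g$.*

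*Proof of Theorem 1.* We have $\eta\le1/12$, so $2(e^{2\eta}-1)\le5\eta\le1/K$. The logit of arm 1 equals $\log U+\log\bar Z$. Lemma 3 and Jensen's inequality give
$$
\mathbb E\,\theta_{T+1,1}\le\log\Big(\frac1{K-1}+\frac TK\Big)+\log(K-1)+\eta F_T\le\log(1+T)+\eta F_T .
$$
By (3), $\eta\,\mathrm{Reg}_T\le\log(1+T)+2\eta F_T$.

To bound $F_T$, take $C=6\kappa$ and let $\sigma$ be the first round in which $\max_a\pi_a/p>1+\frac1{2\kappa}$.

**Before $\sigma$.** Here $q_a=\pi_a/(p/C+\pi_a)\ge\pi_a/(2p)$, so $Qp\ge(1-p)/2$. Lemma 1 and Jensen's inequality give $\mathbb E_t\log\Psi'\le\log\Psi-\eta(1-p)g/8$. Since $\log\Psi\ge0$, these rounds contribute at most $8\log\Psi_1\le8K\log(7\kappa)$ to $\eta F_T$.

**From $\sigma$ on.** By Lemma 2 with $s=\Delta/4$, the process $\sum_{a\ne1}(\pi_a/p)^{\Delta/(4\eta)}$ stopped at $\sigma$ is a supermartingale. Hence
$$
\mathbb P(\sigma<\infty)\le K\Big(1+\frac1{2\kappa}\Big)^{-\Delta/(4\eta)}\le Ke^{-\Delta/(12\kappa\eta)} .
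$$
In round $\sigma$, all ratios $\pi_a/p$ are at most $\frac32e^{2\eta}\le2$, so $\Psi_\sigma\le(13\kappa)^K$. By the second inequality of Lemma 1, these rounds contribute at most $(13\kappa)^K\,\mathbb P(\sigma<\infty)$ to $\eta F_T$. ∎

*Proof of Corollary 1.* From some deterministic round on, $\eta_t\le\Delta/(12K)$, and the logits in that round are bounded. Lemma 1 then gives $\mathbb E\sum_t\eta_t(1-p_t)g_t=O(1)$. Lemma 3 gives $\mathbb E\sum_{t\le T}\eta_tp_tg_t=\mathbb E\,\theta_{T+1,1}\le\log T+O(1)$. Add the two bounds and use $\eta_t\ge\eta_T$. ∎

### 3.2 Intuition for the potential and the factor $K$

Let $y_a=e^{-\theta_a}$, so that $\pi_a\propto1/y_a$ and $\prod_ay_a=1$. For $\eta\le1$, (2) gives
$$
\mathbb E_t[y_a'-y_a]=\frac\eta Z\,(\Delta_a-g+e_a),\qquad0\le e_a\le\eta . \tag{5}
$$
The sampling probability has cancelled from both the drift and the second-order error. Zimmert and Marinov (2024) use this cancellation to analyze an update on unweighted losses as log-barrier mirror descent. For SGB it means that all $y_a$ move at bounded speed on the common clock $\tau=\sum_t\eta/Z_t$.

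The rest of this subsection is heuristic. Suppose that arm 2 stays in the lead until clock time $\tau$. The other $K-1$ coordinates are then of order $\tau$, so $Z\approx1/y_2\approx\tau^{K-1}$, and about $\tau^K$ rounds have passed. Every additional arm slows the clock, however bad that arm is.

Arm 1 needs clock time of order $y_1$ to recover. During this time each $y_a$ grows to at most about $y_a+Cy_1$. Thus $\Psi=y_1\prod_{a\ne1}(y_a+Cy_1)$ estimates the number of rounds until recovery.

## 4 The critical learning rate

Define
$$
\phi(\lambda)=\mathbb E_{R\sim\nu_1}[e^{-\lambda R}]-1+\lambda\mu_2,\qquad\lambda^*=\sup\{\lambda>0:\phi(\lambda)<0\}\in(0,\infty].
$$
The function $\phi$ is convex, with $\phi(0)=0$ and slope $-\Delta$ at zero. It is therefore negative on $(0,\lambda^*)$ and positive on $(\lambda^*,\infty)$.

In Sections 4 and 5, hidden constants may depend on the instance, $\eta$ and the exponent $\beta$. They never depend on $T$ or on the state.

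**Theorem 2.** *If $\eta<\lambda^*/K$, then*
$$
\mathrm{Reg}_T=\frac{K-1}{K\eta}\log T+O(\log\log T).
$$
*If $\eta\ge\lambda^*/K$, then $\mathrm{Reg}_T=O(T^{1-\beta})$ for every $0<\beta<\lambda^*/(K\eta)$.*

The theorem does not require $\eta$ to be small. Below the threshold, the leading constant does not depend on the reward distributions.

### 4.1 Analysis of the excursions

The function $\phi$ enters through the following expansion, which is proved in Appendix A.

**Lemma 4.** *Uniformly for $\lambda$ in a bounded set,*
$$
\mathbb E_te^{-\lambda\xi_1}=1+p\big(\phi(\lambda)+\lambda(\Delta-g)\big)+O(p^2).
$$

The central step bounds the length of an excursion during which $p$ is small. Here and in Section 5 we use the martingale method for passage times (Aspandiiarov et al., 1996). To reach the exact threshold, we replace $\log\Psi$ by a version with arbitrarily small curvature.

**Lemma 5.** *Let $0<\beta\le1$ and $\beta K\eta<\lambda^*$. There is $\varepsilon\in(0,e^{-2\eta}/K)$ with the following property. From any state with $\varepsilon e^{-2\eta}\le p\le\varepsilon$, the number $\rho$ of rounds until $p>\varepsilon$ satisfies $\mathbb E\min\{\rho,T\}=O(T^{1-\beta})$.*

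*Proof.* For $L\ge1$, let
$$
h(u)=\min\{1,\max\{0,2+u/L\}\},\qquad H(u)=\int_{-\infty}^uh(v)\,dv .
$$
Then $u_+\le H(u)\le u_++3L/2$, where $u_+=\max\{u,0\}$. Put $u_a=\log(\pi_a/p)$ and $S=\sum_{a\ne1}H(u_a)$.

We move $u_a$ first by $-\eta\xi_1$ and then by $\eta\xi_a$. The function $h$ is $1/L$-Lipschitz, takes values in $[0,1]$ and equals $1$ on $[-L,\infty)$. Therefore
$$
H(u_a')-H(u_a)\le-\eta h(u_a)\xi_1+\frac{\eta^2\xi_1^2}{2L}+\eta\xi_a+\eta|\xi_a|\,\mathbb I(u_a<2\eta-L).
$$
Summing over $a\ne1$ and using $\sum_{a\ne1}\xi_a=-\xi_1$ gives $S'-S\le-n\eta\xi_1+\mathcal E$, where
$$
n=1+\sum_{a\ne1}h(u_a)\in[1,K],\qquad\mathcal E=\frac{K\eta^2\xi_1^2}{2L}+\eta\sum_{a\ne1}|\xi_a|\,\mathbb I(\pi_a<e^{2\eta-L}p).
$$
We have $0\le\mathcal E\le K(\eta^2+\eta)$, and $\mathbb E_t\mathcal E=O(p/L)$ by (2). Since $\Delta-g\le\Delta p$, Lemma 4 yields
$$
\mathbb E_te^{\beta(S'-S)}\le\mathbb E_te^{-\beta n\eta\xi_1}+O(\mathbb E_t\mathcal E)\le1+p\big(\phi(\beta n\eta)+O(p)+O(1/L)\big),
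$$
with constants independent of $L$. By convexity,
$$
\phi(\beta n\eta)\le\max\{\phi(\beta\eta),\phi(\beta K\eta)\}=:-2c<0 .
$$
We can therefore fix a large $L$ and a small $\varepsilon$ such that $G=e^{\beta S}$ satisfies $\mathbb E_tG'\le(1-cp)G$ whenever $p\le\varepsilon$.

The initial value $G_0$ is $O(1)$, because $u_a\le\log(1/p)$. Let $\zeta$ be the number of rounds until $e^S>T$. The supermartingale property gives $\mathbb P(\zeta<\rho)\le G_0T^{-\beta}$.

Moreover, $1/p=1+\sum_{a\ne1}e^{u_a}\le Ke^S$. Before $\min\{\rho,\zeta\}$, the expected decrease of $G$ per round is thus at least $cT^{\beta-1}/K$. Hence
$$
\mathbb E\min\{\rho,T\}\le\mathbb E\min\{\rho,\zeta\}+T\,\mathbb P(\zeta<\rho)\le(K/c+1)\,G_0\,T^{1-\beta}.\qquad\blacksquare
$$

The next two lemmas hold for every $\eta>0$, and their proofs are in Appendix C. The first limits the number of excursions. The second identifies the leading constant.

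**Lemma 6.** *For all $\varepsilon,\varepsilon'\in(0,1)$ there are $n\in\mathbb N$ and $c>0$ with the following property. From any state with $p>\varepsilon$, SGB reaches $p\ge1-\varepsilon'$ within $n$ rounds with probability at least $c$.*

**Lemma 7.** $\big|\mathrm{Reg}_T-\frac{K-1}{K\eta}\log T\big|=O\big(1+F_T+\log(1+\mathrm{Reg}_T)\big)$.

*Proof of Theorem 2.* Let $\beta$ and $\varepsilon$ be as in Lemma 5. Call a round *low* if $p\le\varepsilon$, *high* if $p\ge1/2$, and *middle* otherwise. Since $\varepsilon<e^{-2\eta}/K$, the first round is not low, and a low round is never adjacent to a high round.

**High rounds.** Let $\gamma=\min\{1,\Delta/(8\eta)\}$ and $W=\sum_{a\ne1}(\pi_a/p)^\gamma$. Then
$$
1-p\le\Big(\frac{1-p}p\Big)^\gamma\le W\le K\Big(\frac{1-p}p\Big)^\gamma .
$$
In a high round $W\le K$, and Lemma 2 with $s=\gamma\eta$ gives
$$
\mathbb E_tW'\le W-\frac{\gamma\eta\Delta}{16}(1-p)^2 .
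$$
So each maximal run of high rounds contributes $O(1)$ in expectation to $\sum_t(1-p_t)g_t$.

Choose $\varepsilon'$ such that $p\ge1-\varepsilon'$ implies $W\le1/2$. Every round that is not high has $W>1$. Hence, from a state with $p\ge1-\varepsilon'$, all later rounds are high with probability at least $1/2$.

**Middle rounds.** By Lemma 6, from any middle state there is probability at least $c/2$ that no middle round occurs more than $n$ rounds later. By the strong Markov property, the total number $N$ of middle rounds has a geometric tail. In particular $\mathbb EN<\infty$.

**Total.** There are at most $N+1$ maximal runs of low or high rounds. Each low run starts from a state covered by Lemma 5. Applying the strong Markov property at the start of each run gives $F_T=O(T^{1-\beta})$.

The second claim now follows from Lemma 7 and $\mathrm{Reg}_T\le2T$. If $\eta<\lambda^*/K$, we may take $\beta=1$, so that $F_T=O(1)$. Lemma 7 then gives $\mathrm{Reg}_T=O(\log T)$, and a second application gives the first claim. ∎

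## 5 Polynomial regret above the critical learning rate

We now show that both the threshold and the exponent in Theorem 2 are exact.

**Theorem 3.** *Suppose that $K=2$ or $\mu_2>\mu_3$. If $\eta>\lambda^*/K$, then*
$$
\mathrm{Reg}_T=T^{1-\lambda^*/(K\eta)+o(1)} .
$$

Together, the two theorems determine how large $\eta$ can be when only a lower bound on the gap is known.

**Corollary 2.** *For $d\in(0,2)$, let $\lambda_d$ be the positive root of $e^\lambda-1-\lambda=d\sinh\lambda$, so that $\lambda_d=2d-\frac43d^2+O(d^3)$ as $d\to0$. If $\eta<\lambda_d/K$, the regret is logarithmic on every instance with $\Delta\ge d$. If $\eta>\lambda_d/K$, it is polynomial on some instance with $\Delta=d$.*

*Proof.* By convexity, $e^{-\lambda r}\le\cosh\lambda-r\sinh\lambda$ for $r\in[-1,1]$. For $\lambda>0$ and $\Delta\ge d$, this gives
$$
\phi(\lambda)\le\cosh\lambda-1-d\sinh\lambda-\mu_2(\sinh\lambda-\lambda)\le e^\lambda-1-\lambda-d\sinh\lambda .
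$$
Equality holds when $\nu_1$ is supported on $\{-1,1\}$, $\mu_1=d-1$ and $\mu_2=-1$. The right-hand side is thus itself a function of the form $\phi$. It tends to infinity, so it has exactly one positive root, and $\lambda^*\ge\lambda_d$. Theorem 2 gives the first claim.

For the second claim, raise $\mu_1$ and $\mu_2$ in the extremal instance by the same small amount, and give all other arms the reward $-1$. By continuity $\phi(K\eta)>0$, so Theorem 3 applies. ∎

### 5.1 Analysis of the lower bound

Fix $\lambda\in(\lambda^*,K\eta)$ and let $\beta=\lambda/(K\eta)$. If $K\ge3$, put $s=(\mu_2-\mu_3)/4$ and $\gamma=s/\eta$. For $\delta\in(0,1]$, define
$$
\Phi=\prod_{a\ne1}\Big(\frac{\pi_a}p\Big)^\beta\cdot\prod_{a\ge3}\Big(1+\delta\Big(\frac{\pi_a}p\Big)^\gamma\Big)^{-2\beta/\gamma}.
$$
In one round, the first product is multiplied by $e^{-\lambda\xi_1}$. The second product, which is empty for $K=2$, penalizes states in which an arm $a\ge3$ is far ahead of arm 1.

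**Lemma 8.** *There are $\delta\in(0,1]$, $\varepsilon\in(0,1/2]$ and $C_0<\infty$ such that $\Phi\le C_0(1-\pi_2)^{-\beta}$ at every state, and $\mathbb E_t\Phi'\ge\Phi$ whenever $1-\pi_2\le\varepsilon$.*

*Proof.* For $a\ge3$, let $r_a=\delta(\pi_a/p)^\gamma/(1+\delta(\pi_a/p)^\gamma)$. The inequalities $\log(1+x)\le x$ and $e^{-x}\ge1-x$ give
$$
\frac{\Phi'}{\Phi}\ge e^{-\lambda\xi_1}-\frac{2\beta}\gamma\sum_{a\ge3}r_a\,e^{-\lambda\xi_1}\big(e^{s(\xi_a-\xi_1)}-1\big).
$$
Suppose that $1-\pi_2\le\varepsilon$. Then $p\le\varepsilon$ and $g\le\Delta+2\varepsilon$. By Lemma 4, the first term has expectation at least $1+p(\phi(\lambda)-O(\varepsilon))$.

For $a\ge3$ and $\varepsilon\le s$, we have $g-\Delta_a\le-2s$. Hence (2) gives $\mathbb E_te^{s\xi_a}-1\le-s^2\pi_a$. Replacing $\xi_1$ by zero changes a summand by $O(|\xi_1|)$, and $\mathbb E_t|\xi_1|\le2p$. Thus, for a constant $C_1$,
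$$
\mathbb E_t\Big[e^{-\lambda\xi_1}\big(e^{s(\xi_a-\xi_1)}-1\big)\Big]\le C_1p-s^2\pi_a .
$$
The right-hand side is positive only if $\pi_a/p<C_1/s^2$, and then $r_a=O(\delta)$. Altogether,
$$
\mathbb E_t\Phi'/\Phi\ge1+p\big(\phi(\lambda)-O(\varepsilon)-O(\delta)\big),
$$
with constants independent of $\varepsilon$ and $\delta$. Since $\phi(\lambda)>0$, this is at least $1$ when $\varepsilon$ and $\delta$ are small enough.

Fix such a $\delta$. For $x>0$ we have $x^\beta(1+\delta x^\gamma)^{-2\beta/\gamma}\le\delta^{-2\beta/\gamma}\min\{1,x^{-\beta}\}$. Therefore
$$
\Phi=O\Big(p^{-\beta}\prod_{a\ge3}\min\{1,p/\pi_a\}^\beta\Big)=O\Big(\big(\max_{a\ne2}\pi_a\big)^{-\beta}\Big)=O\big((1-\pi_2)^{-\beta}\big).\qquad\blacksquare
$$

We also need that large values of $\Phi$ are reachable and that a large lead persists. These facts are proved in Appendices D and A, respectively.

**Lemma 9.** *For every $M$ there is a round $n$ with $\mathbb P(\Phi_n\ge M)>0$.*

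**Lemma 10.** *On any instance, let $\delta_0=1/(8+8\eta)$ and $m\in\mathbb N$. From a state with $1-\pi_2\le\delta_0/m$, with probability at least $1/2$ we have $\pi_2\ge1/2$ in each of the next $m$ rounds.*

*Proof of Theorem 3.* The upper bound is Theorem 2. For the lower bound, use Lemma 9 to fix a round $n$, and condition on the event $\Phi_n\ge2C_0\varepsilon^{-\beta}$, which has positive probability. On this event $1-\pi_{n,2}<\varepsilon$.

Let $m$ be so large that $1-\pi_{n,2}>\delta_0/m$ holds surely. Let $\rho$ be the first round $t\ge n$ in which
$$
1-\pi_{t,2}>\varepsilon,\qquad\text{or}\qquad1-\pi_{t,2}\le\delta_0/m,\qquad\text{or}\qquad t=n+m .
$$
We always have $1-\pi_{\rho,2}\ge e^{-2\eta}\delta_0/m$, so $\Phi_\rho=O(m^\beta)$. In the first of the three cases, $\Phi_\rho\le C_0\varepsilon^{-\beta}$. Optional stopping gives
$$
2C_0\varepsilon^{-\beta}\le\mathbb E\,\Phi_\rho\le C_0\varepsilon^{-\beta}+O(m^\beta)\,\mathbb P(1-\pi_{\rho,2}\le\varepsilon).
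$$
Hence the second or third case occurs with probability $\Omega(m^{-\beta})$.

In the third case, $\pi_2\ge1/2$ has held for $m$ rounds. In the second case, by Lemma 10, it holds for the next $m$ rounds with probability at least $1/2$. Each such round has $g\ge\Delta/2$, so $\mathrm{Reg}_{n+2m}=\Omega(m^{1-\beta})$. Since $\lambda$ can be arbitrarily close to $\lambda^*$, the theorem follows. ∎

## 6 Discussion

We have shown that SGB has a sharp transition at $\eta=\lambda^*/K$. The threshold depends only on the reward distribution of the best arm, the second largest mean and the number of arms. Reward noise is not needed for polynomial regret: the deterministic two-armed instance $(1,1-\Delta)$ has $\lambda^*\sim2\Delta$ as $\Delta\to0$.

The formula also identifies the best constant baseline. Rescaling the rewards is equivalent to rescaling $\eta$, so Theorems 2 and 3 apply to any bounded rewards. After subtracting a constant $b$, the condition $\phi(\lambda)<0$ becomes
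$$
\mathbb E_{R\sim\nu_1}\big[e^{-\lambda(R-\mu_2)}\big]<e^x(1-x),\qquad x=\lambda(\mu_2-b).
$$
The right-hand side is largest at $x=0$. The critical learning rate is therefore maximized by taking the *second* largest mean as the baseline.

Several cases remain open. All our results assume a unique best arm, and Theorem 3 also assumes a unique second best arm. Exactly at the threshold we prove only the upper bound $T^{o(1)}$. For the running-average baseline Theorem 1 applies, but we do not determine the exact threshold.

## A Technical Lemmas

*Proof of Lemma 2.* By (2), $\xi_a-\xi_1$ has mean $(\pi_a-p)g-\pi_a\Delta_a$. Its second moment is at most
$$
v=p+\pi_a-(p-\pi_a)^2=p(1-p)+\pi_a(1-\pi_a)+2p\pi_a .
$$

If $\pi_a\ge p$, then $(\pi_a-p)g\le p\Delta/2$. The mean is then at most $-\pi_a\Delta/2$, while $v\le2\pi_a$.

If $\pi_a<p$, the mean is at most $-\Delta[(p-\pi_a)(1-p)+\pi_a]=-\Delta p(1-p+\pi_a)$. Also, $\pi_a\le\min\{p,1-p\}$ implies $\pi_a(1-\pi_a)\le p(1-p)$, so $v\le2p(1-p+\pi_a)$.

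In both cases the mean is at most $-\Delta v/4$. Since $s|\xi_a-\xi_1|\le1$, we get $\mathbb E_te^{s(\xi_a-\xi_1)}\le1-s(\Delta/4-s)v$. Finally, $v\ge p(1-p)$. ∎

*Proof of Lemma 3.* Let $\tilde\pi_a=\pi_a/(1-p)$ and $X=\xi_1-\sum_{a\ne1}\tilde\pi_a\xi_a$. By Jensen's inequality,
$$
\frac{U'}U=\frac{e^{\eta\xi_1}}{\sum_{a\ne1}\tilde\pi_ae^{\eta\xi_a}}\le e^{\eta X}.
$$
We have $|X|\le2$, and $\mathbb E_t|X|\le4(1-p)$ by (2). The first claim follows from $e^{\eta X}-1\le(e^{2\eta}-1)|X|/2$ and $U(1-p)\le1$. For the second claim,
$$
\mathbb E_t\log\frac{\bar Z'}{\bar Z}\le\sum_{a\ne1}\tilde\pi_a\,\mathbb E_t[e^{\eta\xi_a}-1]\le\eta\sum_{a\ne1}\tilde\pi_a\pi_a(g-\Delta_a+\eta)\le\eta(1-p)g.\qquad\blacksquare
$$

*Proof of Lemma 4.* If arm 1 is played, then $e^{-\lambda\xi_1}=e^{-\lambda R}+O(p)$. Otherwise, $e^{-\lambda\xi_1}=1+\lambda pR+O(p^2)$. Hence
$$
\mathbb E_te^{-\lambda\xi_1}=1+p\Big(\mathbb E_{R\sim\nu_1}[e^{-\lambda R}]-1+\lambda\sum_{a\ne1}\pi_a\mu_a\Big)+O(p^2).
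$$
Now substitute $\sum_{a\ne1}\pi_a\mu_a=\mu_2+\Delta-g-p\mu_1$. ∎

*Proof of Lemma 10.* Let $x=1-\pi_2$. When arm 2 is played, $|\xi_a|\le x$ for all $a$, so $x'\le xe^{2\eta x}$. Since $e^{4\eta\delta_0}\le2$, induction shows that $x\le2\delta_0/m$ throughout the next $m$ rounds, as long as only arm 2 is played. The probability that another arm is played in these rounds is therefore at most $2\delta_0\le1/4$. ∎

## B Proof of Proposition 1

In this proof, hidden constants depend only on $K$. By increasing $C_K$, we may assume that $\eta\le\Delta\le1/2$. Let $y_a=e^{-\theta_a}$ and $w=\eta/Z=\eta\pi_ay_a$.

**A monotone clock.** The arms $a\ge3$ have reward zero, so $\xi_a=-R\pi_a$ for them in every round. Thus $y_3=\dots=y_K=:z$, with $1\le z\le z'\le2z$ and $y_1y_2=z^{2-K}$. Since $Z\ge K$, we have $\pi_3\le1/K$ and $\pi_1+\pi_2\ge2/K$. Hence $\mathbb E_tR\ge1/K$ and
$$
\mathbb E_t[z'-z]\ge\eta z\pi_3\,\mathbb E_tR\ge w/K. \tag{6}
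$$
Let $Y=c_1\sqrt\eta/\Delta$. The constant $c_1\in(0,1]$ is chosen below, and $C_K$ is then taken large enough that $Y\ge3$. Until $c_1$ is chosen, no hidden constant depends on it. Let $\zeta$ be the first round with $z\ge Y$. Up to and including that round, $z\le2Y$.

**The difference of the two good arms.** Write $d=y_1-y_2=M+B$, where $M$ is a martingale, $B$ is predictable, and both start at zero. By (5), $|B'-B|\le2\Delta w$. So (6) gives
$$
\mathbb E\sup_{t\le\zeta}|B_t|\le4K\Delta Y=4Kc_1\sqrt\eta. \tag{7}
$$
By (2) and $|e^x-1|\le2|x|$ for $|x|\le1$, we have $\mathbb E_t(M'-M)^2\le8\eta w(y_1+y_2)$.

Let $\Sigma_n=\mathbb E\sum_{t<\min\{\zeta,n\}}w_t(y_{t,1}+y_{t,2})$, which is finite. Since $K\ge5$,
$$
y_1+y_2\le2\sqrt{y_1y_2}+|d|\le2z^{-3/2}+|d| .
$$
Also $\sum_tz_t^{-3/2}(z_{t+1}-z_t)=O(1)$. Using (6), (7) and Doob's inequality,
$$
\Sigma_n\le O(1)+2KY\,\mathbb E\max_{t\le\min\{\zeta,n\}}|d_t|\le O(1)+O(Y\sqrt\eta)\big(\sqrt{\Sigma_n}+1\big).
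$$
As $Y\sqrt\eta\le1$, it follows that $\sup_n\Sigma_n=O(1)$.

Before $\zeta$, we have $Z\le\frac K2(1/y_1+1/y_2)\le\frac K2(y_1+y_2)Y^{K-2}$. Every summand of $\Sigma_n$ is therefore at least $2\eta/(KY^{K-2})$. We conclude that
$$
\mathbb E\zeta=O(Y^{K-2}/\eta),\qquad\mathbb EM_\zeta^2=O(\eta). \tag{8}
$$

**Early noise.** Up to round $n_1=\lfloor1/\eta\rfloor+1$, all logits lie in $[-1,1]$. So $\zeta>n_1$, and in these rounds all probabilities are $\Omega(1)$ and the increment of $d$ is $O(\eta)$. This increment is zero when arm 3 is played and $\Omega(\eta)$ when arm 2 is played.

Hence $\mathbb EM_{n_1}^2=\Omega(\eta)$, and Azuma's inequality gives $\mathbb EM_{n_1}^4=O(\eta^2)$. By Hölder's inequality, $\mathbb E|M_{n_1}|=\Omega(\sqrt\eta)$. The martingale stopped at $\zeta$ is bounded in $L^2$, so for a constant $c_2>0$,
$$
\mathbb E(M_\zeta)_+\ge\mathbb E(M_{n_1})_+=\tfrac12\,\mathbb E|M_{n_1}|\ge c_2\sqrt\eta .
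$$
By (8) and the Paley–Zygmund inequality, $\mathbb P(M_\zeta\ge c_2\sqrt\eta/2)\ge c_3$ for a constant $c_3>0$.

Now choose $c_1$ so small that (7) gives $\mathbb P(|B_\zeta|>c_2\sqrt\eta/4)\le c_3/3$. By (8), we can choose $T=\Theta(Y^{K-2}/\eta)$ with $\mathbb P(\zeta>T/2)\le c_3/3$. With probability at least $c_3/3$, we then have both $\zeta\le T/2$ and $y_{\zeta,1}\ge d_\zeta\ge c_2\sqrt\eta/4$.

**Conclusion.** On this event, in round $\zeta$,
$$
1-\pi_2\le\frac{y_2}{y_1}+\frac{Ky_2}z\le\frac1{Y^{K-2}}\Big(\frac1{y_1^2}+\frac K{y_1}\Big)=O\Big(\frac1{\eta Y^{K-2}}\Big).
$$
If $\eta Y^{K-2}$ exceeds a sufficiently large constant, Lemma 10 applies with some $m=\Theta(\eta Y^{K-2})$, $m\le T/2$. It gives $\mathrm{Reg}_T=\Omega(\Delta\eta Y^{K-2})$. Otherwise, the same bound follows from $\mathrm{Reg}_1\ge1/2$. Substituting the value of $Y$ completes the proof. ∎

## C Missing Proofs of Section 4

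*Proof of Lemma 6.* We consider only rounds with $1-p>\varepsilon'$.

**Case 1: $\nu_1([r,1])\ge r$ for some $r>0$.** Call a round good if arm 1 is played and $R\ge r$. A good round decreases every $\log(\pi_a/p)$, $a\neq1$, by at least $\eta r\varepsilon'$. So a bounded number of consecutive good rounds suffices. Along such a sequence $p$ increases, so each round is good with probability at least $\varepsilon r$.

**Case 2: arm 1 has nonpositive rewards.** All other means are then negative, so there is $r>0$ with $\nu_a([-1,-r])\ge r$ for all $a\ne1$. Call a round good if a most probable suboptimal arm $b$ is played and $R\le-r$. This has probability at least $r\varepsilon'/K$.

In a good round, $\xi_1\ge rp$ and $\xi_a\ge0$ for all $a\ne b$. Take $C=\max\{1,2Ke^\eta/(\eta r\varepsilon')\}$ in the definition of $\Psi$. Since $1-q_b\le Kp/(C\varepsilon')$, (4) gives
$$
\Psi'/\Psi\le e^{-\eta rp}\big(1+e^\eta(1-q_b)\big)\le e^{-\eta rp/2}.
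$$
Along consecutive good rounds we thus have $\Psi\le\bar\Psi:=(1+C/\varepsilon)^K$ and $p\ge1/\bar\Psi$. Each of these rounds decreases $\log\Psi\ge0$ by at least $\eta r/(2\bar\Psi)$. So the target is reached after a bounded number of them. ∎

*Proof of Lemma 7.* By (3), it suffices to prove the corresponding estimate for $\mathbb E\,\theta_{T+1,1}/\eta$. The logit of arm 1 equals $\frac1K\sum_{a\ne1}\log(p/\pi_a)$. With $D=\max_{a,b\ne1}\log(\pi_a/\pi_b)$, this gives
$$
\log U_t\le\frac K{K-1}\,\theta_{t,1}\le\log U_t+D_t+\log K. \tag{9}
$$

**Upper bound.** Lemma 3 gives $\mathbb E\log U_{T+1}\le\log T+O(1)$. It remains to bound $\mathbb ED_{T+1}$, which is zero for $K=2$.

Let $\gamma=\min\{1,\Delta/(8\eta)\}$ and $s=\gamma\eta$. For distinct $a,b\ne1$, let $X=(\pi_a/\pi_b)^\gamma$. If $g\le\Delta/2$, then (2) gives
$$
\mathbb E_tX'/X\le1+s\big(2\pi_b-\tfrac\Delta2\pi_a\big)+s^2(\pi_a+\pi_b)\le1+s\big(3\pi_b-\tfrac\Delta4\pi_a\big).
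$$
The last bracket is positive only if $\pi_a/\pi_b<12/\Delta$, and then $X\le12/\Delta$. So $\mathbb E_tX'\le X+O(g)$. For any constant $M\ge1$, Jensen's inequality gives
$$
\mathbb E_t\log(M+X')\le\log(M+X)+O(g/M).
$$

In a round with $g>\Delta/2$, the quantity $\log(M+X)$ increases by at most $2s$. Such a round has $(1-p)g\ge\Delta^2/8$, so the expected number of them up to $T$ is $O(F_T)$.

Take $M=1+\mathrm{Reg}_T$ and sum over rounds and pairs. Since each $\log(M+X)$ is nonnegative,
$$
\gamma\,\mathbb ED_{T+1}\le\sum_{a\ne b}\mathbb E\log\big(M+X^{(a,b)}_{T+1}\big)=O\big(1+F_T+\log(1+\mathrm{Reg}_T)\big).
$$

**Lower bound.** The sequence $\mathbb E\,\theta_{t,1}$ is nondecreasing. By (9) and Jensen's inequality,
$$
\frac K{K-1}\,\mathbb E\,\theta_{T+1,1}\ge\frac1T\sum_{t\le T}\mathbb E\log\frac{p_t}{1-p_t}\ge\log\frac{\Delta T}{\mathrm{Reg}_T}-\max_{t\le T}\mathbb E\log\frac1{p_t}.
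$$
The quantity $\log(1/p)$ starts at $\log K$ and changes by at most $2\eta$ per round. Therefore
$$
\log(1/p_t)\le\log K+2\eta\sum_{j\le t}\mathbb I(p_j<1/2).
$$
The expectation of the right-hand side is $O(1+F_T)$, because $p<1/2$ implies $(1-p)g\ge\Delta/4$. ∎

## D Missing Proofs of Section 5

*Proof of Lemma 9.* It suffices to find, for every $n$, an event of positive probability on which two things hold. The logits of the arms $a\ne2$ stay within a constant of one another, and $\theta_{n,2}-\theta_{n,1}$ is bounded below by a quantity that tends to infinity with $n$. On such events $\Phi_n=\Omega((\pi_{n,2}/p_n)^\beta)$, which tends to infinity.

**Case 1: $\nu_2([r,1])>0$ for some $r>0$.** Let arm 2 be played with reward at least $r$ in all rounds before $n$. The other logits remain equal. The lead of arm 2 grows by at least $\eta r(1-\pi_2)$ per round, and this increment is bounded away from zero while the lead is bounded. So the lead tends to infinity, uniformly over these events.

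**Case 2: arm 2 has nonpositive rewards.** Then $\mu_a<0$ for $a\ge3$. Arm 1 also has negative rewards with positive probability, since otherwise $\phi(\lambda)\le0$. So there is $r>0$ with $\nu_a([-1,-r])>0$ for all $a\ne2$.

In every round before $n$, let a most probable arm among $a\ne2$ be played, with reward at most $-r$. The lead $\log(\pi_2/\pi_a)$ then changes by
$$
\eta|R|\,\big(\pi_2-\pi_a+\mathbb I(A=a)\big).
$$
By induction, all leads are nonnegative and nondecreasing, and in each round a smallest lead grows by at least $\eta r$. The minimum lead therefore grows by at least $\eta r$ every $K-1$ rounds. In particular $\sum_{t<n}(1-\pi_{t,2})=O(1)$, uniformly in $n$.

Let $D$ be the range of the logits of the arms $a\ne2$. In each round, a largest one decreases by at most $\eta$, and the others increase by at most $\eta(1-\pi_2)$. Hence $D'\le\max\{D,\eta\}+\eta(1-\pi_2)$, and $D$ stays bounded. ∎
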